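# On optimal semi-convergence of the parameterized SHSS method with variable shifts for singular complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex linear systems; Iterative method; Semi-convergence; Variable parameters; Optimal rate

**Abstract.** We study the parameterized single-step HSS (P-SHSS) method with step-dependent parameters for consistent systems $(W+iT)x=b$, where $W,T$ are real symmetric positive semi-definite matrices, scaled so that $\|W+T\|\le1$. The two matrices need not commute. We construct one parameter sequence for which the method is semi-convergent on all such systems. After $k$ steps, the $(W+T)$-norm of the error is at most $\exp(-\pi\sqrt{k/8}+O(k^{1/3}))$ times the Euclidean norm of the initial error, however small the nonzero eigenvalues of $W+T$ are. No parameter sequence improves the constant $\pi/\sqrt8$. When these eigenvalues lie in $[1/\kappa,1]$, we determine the asymptotically optimal number of steps. As $\kappa\to\infty$, the best worst-case semi-convergence factor per step is $1-(1+o(1))\pi^2/(8\log\kappa)$, against $1-(1+o(1))/\sqrt\kappa$ for constant parameters.

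## 1. Introduction

We are concerned with the linear system

$$Ax\equiv(W+iT)x=b,\qquad b\in\operatorname{range}(A),\tag{1.1}$$

in which $W,T\in\mathbb R^{n\times n}$ are nonzero symmetric positive semi-definite matrices and $i=\sqrt{-1}$. The matrix $A$ may be singular. Such systems occur in structural dynamics and in the discretization of time-dependent PDEs; see [2,8].

The Hermitian and skew-Hermitian splitting (HSS) method is due to Bai, Golub and Ng [1]. For nonsingular systems (1.1), Bai, Benzi and Chen [2,3] developed the modified method (MHSS) and its preconditioned form (PMHSS). Li and Wu [4] introduced a single-step method, from which Zeng and Ma [5] obtained the P-SHSS method with a shift $\alpha$ and a rotation parameter $\omega$.

For singular systems, Bai [6] analyzed the HSS method, and Chen and Liu [7] the MHSS method. The work closest to ours is that of Li and Ma [8], who also studied an Euler preconditioned variant in [9]. For constant $\alpha,\omega$, Theorem 3.1 of [8] characterizes semi-convergence of the P-SHSS method through the eigenvectors of the iteration matrix. Lemma 3.6 of [8] bounds the semi-convergence factor by

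$$\frac{\sqrt{\alpha^2+\|\omega T-W\|^2}}{\alpha+\eta_{\min}},$$

where $\eta_{\min}$ is the smallest nonzero eigenvalue of $\omega W+T$. This bound gives no uniform rate as $\eta_{\min}\to0$.

Varying the shift is a classical remedy in alternating direction methods [10,11]. Its usual analysis needs commuting matrices, and the noncommutative case is much more delicate; see Pearcy [12] and Widlund [13]. The same difficulty occurs here, since a cycle of individually semi-convergent P-SHSS steps can diverge (Example 1).

In this paper, we extend the semi-convergence theorem of [8] to variable parameters and find the best possible rate, without assuming commutativity. Let $\|W+T\|\le1$. For $\omega=1$ and monotone shifts, Theorem 3.1 gives an exact criterion for semi-convergence on all systems. Theorem 3.2 gives one sequence with a root-exponential rate that does not involve $\eta_{\min}$.

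Theorem 3.3 is our main result. Suppose that the nonzero eigenvalues of $W+T$ lie in $[1/\kappa,1]$, where $\kappa=\infty$ is allowed. Measure the final error in the $(W+T)$-norm and the initial error in the Euclidean norm. Then the least number of steps that guarantees a reduction by $\varepsilon$ is

$$\frac8{\pi^2}\,\ell\Big(\log\frac1\varepsilon-\frac\ell4\Big)\big(1+O(\ell^{-1/3})\big)\quad\text{as }\ \ell=\min\Big\{\log\kappa,\,2\log\frac1\varepsilon\Big\}\to\infty .$$

Constant parameters need at least $e^{-1}\min\{\sqrt\kappa,1/\varepsilon\}$ steps. We have not found such results for the P-SHSS method in the literature.

Several ideas are borrowed. Geometric shifts come from [10,11]. Root-exponential rates, and the lower bound by integration in a logarithmic variable, go back to Newman [14]. The use of analyticity in a slow time variable to obtain exponentially small terms is familiar from adiabatic theory [15], and our energy identities are of the multiplier type [16].

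Section 2 describes the method and the shifts. Section 3 contains the semi-convergence analysis and the optimality results. Two examples follow in Section 4, and Section 5 closes the paper.

## 2. The P-SHSS method with variable parameters and its implementation

**Algorithm 2.1** (*The P-SHSS method with variable parameters*). Choose $x^{(0)}\in\mathbb C^n$ and positive numbers $\alpha_k,\omega_k$. For $k=0,1,\dots$, solve

$$(\alpha_kI+\omega_kW+T)x^{(k+1)}=\big(\alpha_kI-i(\omega_kT-W)\big)x^{(k)}+(\omega_k-i)b.\tag{2.1}$$

Constant parameters give the method of [5,8]. Each step needs one solve with a real symmetric positive definite matrix.

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B=(v^*Bv)^{1/2}$. Put $H=W+T$. We assume $\|H\|\le1$; if only $\|H\|\le\sigma$ is known, one divides (1.1) by $\sigma$. For $1<\kappa\le\infty$, let $\mathcal C(\kappa)$ be the class of pairs $(W,T)$ as in (1.1), of any order, for which the nonzero eigenvalues of $H$ lie in $[1/\kappa,1]$. All constants, including those in $O(\cdot)$, are absolute.

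Semi-definiteness gives $\operatorname{null}(A)=\operatorname{null}(W)\cap\operatorname{null}(T)=\operatorname{null}(H)$. Hence $\operatorname{range}(H)$ is invariant under $W$ and $T$, and (2.1) does not change the component of $x^{(k)}$ in $\operatorname{null}(A)$. The only solution to which the iterates can converge is therefore

$$x_*=A^\dagger b+(I-A^\dagger A)x^{(0)},$$

and the error $u^{(k)}=x^{(k)}-x_*$ lies in $\operatorname{range}(H)$. The method is *semi-convergent* if $u^{(k)}\to0$ for every $b\in\operatorname{range}(A)$ and every $x^{(0)}$.

On $\operatorname{range}(H)$ define

$$P=H^{-1}\succeq I,\qquad C=H^{-1/2}(T-W)H^{-1/2},\qquad y_k=H^{1/2}u^{(k)}.$$

Then $C=C^*$, $\|C\|\le1$, $\|y_k\|=\|u^{(k)}\|_H$ and $\|y_k\|_P=\|u^{(k)}\|$. From $(1-i)Au^{(k)}=H^{1/2}(I+iC)y_k$ we also get

$$\|b-Ax^{(k)}\|\le\|u^{(k)}\|_H.\tag{2.2}$$

For $\omega_k=1$ the iteration becomes $y_{k+1}=G(\alpha_k)y_k$, where

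$$G(\alpha)=(I+\alpha P)^{-1}(\alpha P-iC)=I-(I+\alpha P)^{-1}(I+iC).\tag{2.3}$$

Our parameter sequences are built from the following blocks.

**Algorithm 2.2** (*The sweep $S(\delta,s)$*). Given $0<\delta\le1/64$ and $s\ge0$, perform $m=\lceil(s+\log(4/\delta))/\delta\rceil$ steps of (2.1) with

$$\omega_k=1,\qquad\alpha_k=\frac4\delta e^{-k\delta},\qquad k=0,\dots,m-1.$$

## 3. Semi-convergence analysis and optimal parameters

We begin with real shifts. Put $E_\alpha(y)=\|y\|^2+\alpha\|y\|_P^2$.

**Lemma 3.1.** *Let $\alpha>0$ and $z=G(\alpha)y$. Then*

$$E_\alpha(z)+\|z+iCy\|^2\le E_\alpha(y),\tag{3.1}$$

$$E_\alpha(z)\le\Big(1-\frac{\alpha}{\|P\|(1+\alpha)^2}\Big)E_\alpha(y).\tag{3.2}$$

**Proof.** Let $r=z+iCy=-\alpha P(z-y)$. We have

$$\|y\|^2\ge\|z-r\|^2=\|z\|^2+\|r\|^2+\alpha\big(\|z\|_P^2-\|y\|_P^2+\|z-y\|_P^2\big),$$

which gives (3.1). Let $q=(I+iC)y$, so that $\|q\|\ge\|y\|$. By (2.3),

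$$E_\alpha(y)-E_\alpha(z)\ge\|r\|^2+\alpha\|z-y\|_P^2=q^*\alpha P(I+\alpha P)^{-1}q\ge\frac{\alpha}{1+\alpha}\|y\|^2 .$$

Since $E_\alpha(y)\le\|P\|(1+\alpha)\|y\|^2$, (3.2) follows. ∎

**Theorem 3.1.** *Let $\omega_k=1$ and let $\{\alpha_k\}$ be monotone. The method (2.1) is semi-convergent for every pair in $\mathcal C(\infty)$ if and only if*

$$\sum_{k=0}^\infty\frac{\alpha_k}{(1+\alpha_k)^2}=\infty .$$

*In particular, every constant shift is admissible when $\omega=1$.*

**Proof.** Suppose that the series diverges. If $\alpha_k$ is nonincreasing, (3.2) gives $E_{\alpha_k}(y_k)\to0$. If $\alpha_k$ is nondecreasing, it gives $E_{\alpha_k}(y_k)/\alpha_k\to0$. In both cases $y_k\to0$.

Conversely, take $W=\operatorname{diag}(1,0,0)$ and $T=\operatorname{diag}(0,1,0)$. Step $k$ multiplies $\|u^{(k)}\|^2$ by $1-2\alpha_k/(1+\alpha_k)^2\ge1/2$. The product of these factors is positive if the series converges. ∎

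To find the rate, we need stability for complex shifts. They are used only in the proofs.

**Lemma 3.2.** *Let $0<\delta\le1/64$, $\alpha\ne0$, $|\arg\alpha|\le\pi/4-\delta$ and $\alpha_j=\alpha e^{-j\delta}$. Then*

$$\|G(\alpha_{k-1})\cdots G(\alpha_0)\|\le1+2k/\sqrt\delta,\qquad k\ge0.$$

**Proof.** Write $\alpha=\sigma(1+i\beta)$ with $\sigma>0$. Then $1-|\beta|\ge1-\tan(\pi/4-\delta)\ge\delta$. Define

$$Q_\alpha=\sigma(1+\beta^2)P+I-\beta C,\qquad\text{so that}\qquad\delta I\preceq Q_\alpha\preceq\sqrt2|\alpha|P+2I .$$

The vector $z=G(\alpha)y$ satisfies $\alpha P(z-y)+z+iCy=0$. Multiply by $(z+i\beta y)^*$ and take real parts. Direct expansion gives

$$\Re\big[\alpha(z+i\beta y)^*P(z-y)\big]=\tfrac{\sigma(1+\beta^2)}2\big(\|z\|_P^2-\|y\|_P^2\big)+\tfrac{\sigma(1-\beta^2)}2\|z-y\|_P^2$$

and

$$\begin{aligned}\Re\big[(z+i\beta y)^*(z+iCy)\big]={}&\tfrac12\big(\|z\|_{I-\beta C}^2-\|y\|_{I-\beta C}^2\big)\\&+\tfrac{1+\beta}4\|z+iy\|_{I+C}^2+\tfrac{1-\beta}4\|z-iy\|_{I-C}^2 .\end{aligned}$$

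The two expressions sum to zero, and $I\pm C\succeq0$. Hence $G(\alpha)$ is a contraction in the $Q_\alpha$-norm.

For $\mu>0$ we have $|1+\alpha\mu|^2\ge1+\sqrt2|\alpha|\mu$. Thus (2.3) yields

$$\|(G(\alpha)-I)y\|_{Q_\alpha}^2\le2\|(I+iC)y\|^2\le4\|y\|^2.$$

Both facts hold for every $\alpha_j$, and $Q_{\alpha_{j+1}}\preceq Q_{\alpha_j}$. Consequently each term on the right of

$$G(\alpha_{k-1})\cdots G(\alpha_0)y-y=\sum_{j=0}^{k-1}G(\alpha_{k-1})\cdots G(\alpha_{j+1})\big(G(\alpha_j)-I\big)y$$

has Euclidean norm at most $2\|y\|/\sqrt\delta$. ∎

Next we interpolate the iterates of a sweep by a holomorphic function of the step number.

**Lemma 3.3.** *Let $0<\delta\le1/64$, $\alpha(t)=(4/\delta)e^{-\delta t}$ and $\tau=\pi/(4\delta)-1$. For every $y_0$ there is a function $y(t)$, holomorphic for $|\Im t|<\tau+1$, such that $y(0)=y_0$, $y(t+1)=G(\alpha(t))y(t)$ and*

$$\|y(t)\|\le9\,\delta^{-1/2}(1+|\Re t|)\,\|y_0\|\qquad\text{for }|\Im t|\le\tau.\tag{3.3}$$

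*Moreover, $\|y(t)\|_P\le3\|y_0\|_P$ for real $t\le0$, and $y(t)$ tends to a limit of $P$-norm at most $2\|y_0\|_P$ as $t\to-\infty$.*

**Proof.** Let $\Re\alpha>0$. From $P\succeq I$ and (2.3) we obtain $\|G(\alpha)-I\|\le\sqrt2/|\alpha|$, both in the Euclidean operator norm and in the operator norm induced by $\|\cdot\|_P$. Hence the product

$$\Psi(t)=\lim_{j\to\infty}G(\alpha(t-1))\,G(\alpha(t-2))\cdots G(\alpha(t-j))$$

converges locally uniformly in the strip. It satisfies $\Psi(t+1)=G(\alpha(t))\Psi(t)$, and $\Psi(t)\to I$ as $\Re t\to-\infty$.

For $\Re t\le0$ we have $\sum_{j\ge1}\sqrt2/|\alpha(t-j)|\le\sqrt2/4$. Therefore $\|\Psi(t)-I\|\le e^{\sqrt2/4}-1<1/2$ in both norms. Put $y(t)=\Psi(t)\Psi(0)^{-1}y_0$. The assertions about the $P$-norm follow, and $\|y(t)\|\le3\|y_0\|$ for $\Re t\le0$.

If $\Re t>0$ and $|\Im t|\le\tau$, then $|\arg\alpha(t)|\le\pi/4-\delta$. Apply Lemma 3.2 to the $k=\lceil\Re t\rceil$ steps from $t-k$ to $t$. This gives $\|y(t)\|\le3(1+2k/\sqrt\delta)\|y_0\|$, and hence (3.3). ∎

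The key estimate is stated in the norms

$$[y]_s=\big(\|y\|_P^2+e^s\|y\|^2\big)^{1/2},\qquad s\in\mathbb R.$$

**Lemma 3.4.** *Let $(W,T)\in\mathcal C(\infty)$ and $\lambda=\pi^2/(8\delta)$. If the sweep $S(\delta,s)$ takes $y_0$ to $y_m$, then*

$$[y_m]_s\le m\,e^{10/\sqrt\delta}\,[y_0]_{s-2\lambda}.\tag{3.4}$$

**Proof.** Using Lemma 3.3, put $y_k=y(k)$, $\alpha_k=\alpha(k)$ and $r_k=y_{k+1}+iCy_k$ for all $k\in\mathbb Z$. Let $a=\alpha_m$, so that $e^{-s-\delta}<a\le e^{-s}$. Note that $m\delta\ge1$. Define

$$w(t)=\frac1{\cosh(\delta(t-m)/2)},\qquad f(t)=w(t)y(t),\qquad F^2=\sum_{k\in\mathbb Z}\|f(k)\|^2,$$

and $X=2\sqrt a\,\|y_0\|_P$. By (3.3), $F$ is finite.

*Step 1: a weighted energy estimate.* Let $v_k=\min\{1,a/\alpha_k\}$ and $U_k=v_kE_{\alpha_k}(y_k)$. The sequence $v_k\alpha_k$ is nonincreasing, and

$$w(k)^2\le4v_k,\qquad0\le v_{k+1}-v_k\le\delta\,w(k+1)^2 .$$

Multiplying (3.1) by $v_k$, we therefore obtain

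$$U_{k+1}+v_k\|r_k\|^2\le U_k+\delta\|f(k+1)\|^2.$$

By Lemma 3.3, $\lim_{k\to-\infty}U_k\le X^2$. Summation gives

$$E_a(y_m)^{1/2}\le X+\sqrt\delta F,\qquad\Big(\sum_kw(k)^2\|r_k\|^2\Big)^{1/2}\le2(X+\sqrt\delta F).\tag{3.5}$$

Now set

$$g_k=f(k+1)+iCf(k)=w(k)r_k+\big(w(k+1)-w(k)\big)y_{k+1}.$$

Since $|w'/w|\le\delta/2$ on $\mathbb R$, we have $|w(k+1)-w(k)|\le\delta w(k+1)$. It follows that

$$\|g\|_{\ell^2}\le2X+3\sqrt\delta F.\tag{3.6}$$

*Step 2: high frequencies.* For $|\Im t|\le\tau$,

$$|w(t)|\le\frac{w(\Re t)}{\cos(\pi/8)}\le2.2\,e^{-\delta|\Re t-m|/2}.$$

By (3.3), the integral of $\|f\|$ along any horizontal line of this strip is at most

$$19.8\,\delta^{-1/2}\Big(\frac{4(1+m)}\delta+\frac8{\delta^2}\Big)\|y_0\|\le B:=320\,m\,\delta^{-3/2}\|y_0\|.$$

Let $\hat f(\xi)=\int_{\mathbb R}f(t)e^{-i\xi t}\,dt$. Moving the contour to $\Im t=-\tau\operatorname{sign}\xi$ gives $\|\hat f(\xi)\|\le Be^{-\tau|\xi|}$. Both $f$ and $\hat f$ decay exponentially, so Poisson summation [17, Chapter 4] applies:

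$$\tilde f(\psi):=\sum_{k\in\mathbb Z}f(k)e^{-ik\psi}=\sum_{j\in\mathbb Z}\hat f(\psi+2\pi j).$$

Choose $\psi_0\in(0,\pi/2)$ with $\cos\psi_0=6\sqrt\delta$. Then $\psi_0\ge\pi/2-3\pi\sqrt\delta$, and so

$$\tau\psi_0\ge\lambda-8/\sqrt\delta-\pi/2 .$$

For $\psi_0\le|\psi|\le\pi$ we have $|\psi+2\pi j|\ge\psi_0+|j|\pi/2$ for all $j$. Since $\tau\ge1$, such $\psi$ satisfy

$$\|\tilde f(\psi)\|\le2Be^{-\tau\psi_0}\le D:=3200\,m\,\delta^{-3/2}e^{8/\sqrt\delta-\lambda}\|y_0\|.\tag{3.7}$$

*Step 3: low frequencies.* The discrete transform of $g$ is $\tilde g(\psi)=(e^{i\psi}I+iC)\tilde f(\psi)$. The Hermitian part of $e^{i\psi}I+iC$ is $(\cos\psi)I$. Hence $\|\tilde g(\psi)\|\ge6\sqrt\delta\,\|\tilde f(\psi)\|$ for $|\psi|\le\psi_0$. Parseval's identity, (3.6) and (3.7) now give

$$F\le\frac{\|g\|_{\ell^2}}{6\sqrt\delta}+D\le\frac X{3\sqrt\delta}+\frac F2+D .$$

Thus $\sqrt\delta F\le\frac23X+2\sqrt\delta D$, and (3.5) yields

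$$E_a(y_m)^{1/2}\le4\sqrt a\,\|y_0\|_P+6400\,m\,\delta^{-1}e^{8/\sqrt\delta-\lambda}\|y_0\|.$$

Divide by $\sqrt a$ and use $e^s\le1/a\le e^{s+\delta}$. We obtain

$$[y_m]_s\le7000\,m\,\delta^{-1}e^{8/\sqrt\delta}\,[y_0]_{s-2\lambda}.$$

Finally, $7000/\delta\le e^{2/\sqrt\delta}$ for $\delta\le1/64$, which proves (3.4). ∎

Chaining sweeps of increasing depth gives a parameter sequence that needs no lower spectral bound.

**Theorem 3.2.** *Let $s_j=\frac{\pi^2}4\sum_{\nu=8}^j\nu^2$, and perform the sweeps $S(j^{-2},s_j)$ for $j=8,9,\dots$ in succession. The resulting method is semi-convergent for every $(W,T)\in\mathcal C(\infty)$. There is an absolute constant $c$ such that, for all $k\ge1$,*

$$\|b-Ax^{(k)}\|\le\|x^{(k)}-x_*\|_H\le\exp\Big(-\pi\sqrt{k/8}+c\,k^{1/3}\Big)\|x^{(0)}-x_*\|.\tag{3.8}$$

**Proof.** Let $m_j$ be the length of sweep $j$ and $N_j=m_8+\dots+m_j$, with $s_7=N_7=0$. Then

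$$s_j=\frac{\pi^2j^3}{12}+O(j^2),\qquad m_j=\frac{\pi^2j^5}{12}+O(j^4),\qquad N_j=\frac{\pi^2j^6}{72}+O(j^5).$$

In sweep $j$ we have $s_j-2\lambda=s_{j-1}$. Lemma 3.4 and $[y_0]_0\le\sqrt2\|u^{(0)}\|$ give

$$e^{s_j/2}\|y_{N_j}\|\le[y_{N_j}]_{s_j}\le\sqrt2\,\|u^{(0)}\|\prod_{\nu=8}^jm_\nu e^{10\nu}=e^{O(j^2)}\|u^{(0)}\|.$$

Let $N_j\le k<N_{j+1}$ and $k\ge1$. Lemma 3.2 gives $\|y_k\|\le(1+2(j+1)m_{j+1})\|y_{N_j}\|$. Furthermore, $\pi\sqrt{k/8}=s_j/2+O(j^2)$ and $j^2=O(k^{1/3})$. Together with (2.2), this proves (3.8). Since $\|\cdot\|_H$ is a norm on $\operatorname{range}(H)$, we conclude that $u^{(k)}\to0$. ∎

We now optimize over all parameters, including $\omega_k$. For $0<\varepsilon<1$, let $N(\varepsilon,\kappa)$ be the least $N$ for which some positive $\alpha_k,\omega_k$ $(0\le k<N)$ guarantee

$$\|x^{(N)}-x_*\|_H\le\varepsilon\,\|x^{(0)}-x_*\|\tag{3.9}$$

for every pair in $\mathcal C(\kappa)$, every $b\in\operatorname{range}(A)$ and every $x^{(0)}$.

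**Theorem 3.3.** *Let $1<\kappa\le\infty$, $\Lambda=\log(1/\varepsilon)$ and $\ell=\min\{\log\kappa,2\Lambda\}$.*

*(1) We have*

$$N(\varepsilon,\kappa)\ge\frac8{\pi^2}\,\ell\Big(\Lambda-\frac\ell4\Big).$$

*(2) There are absolute constants $c,\ell_0$ such that, for $\ell\ge\ell_0$,*

$$N(\varepsilon,\kappa)\le\frac8{\pi^2}\,\ell\Big(\Lambda-\frac\ell4\Big)\big(1+c\,\ell^{-1/3}\big).$$

*This bound is achieved with $\omega_k=1$.*

*(3) If constant parameters guarantee (3.9) on $\mathcal C(\kappa)$, then $N\ge e^{-1}\min\{\sqrt\kappa,1/\varepsilon\}$.*

*The bounds (1) and (3) already hold for singular systems of order three.*

**Proof.** (1) For $\eta=e^{-s}$ with $0\le s\le\ell$, consider

$$W=\operatorname{diag}(\eta,0,0),\qquad T=\operatorname{diag}(0,\eta,0).\tag{3.10}$$

A step with parameters $\alpha,\omega$ multiplies the first two components of the error by

$$\gamma_1=\frac{\alpha+i\eta}{\alpha+\omega\eta},\qquad\gamma_2=\frac{\alpha-i\omega\eta}{\alpha+\eta}.$$

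Let $h(t)=\log(1+t)-\frac12\log(1+t^2)$. This function is increasing on $(0,1]$, and $0<h(t)=h(1/t)\le\min\{t,1/t\}$. Moreover,

$$|\gamma_1\gamma_2|=e^{-h(\eta/\alpha)-h(\omega\eta/\alpha)},\qquad\int_0^\infty h(t)\frac{dt}t=2\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac{\pi^2}8.\tag{3.11}$$

Apply (3.9) with $u^{(0)}$ equal to each of the first two unit vectors, and multiply the two inequalities. We get

$$\sum_{k=0}^{N-1}\Big[h\big(e^{-s}/\alpha_k\big)+h\big(\omega_ke^{-s}/\alpha_k\big)\Big]\ge2\Lambda-s.\tag{3.12}$$

Integration over $0\le s\le\ell$ gives $N\pi^2/4\ge2\Lambda\ell-\ell^2/2$, which is (1).

(2) Put $L=\log\kappa$ and

$$\delta=\ell^{-2/3},\qquad\lambda=\frac{\pi^2}{8\delta},\qquad\lambda'=\lambda-11\ell^{1/3},\qquad J=\lceil\Lambda/\lambda'\rceil .$$

For large $\ell_0$ we have $\delta\le1/64$ and $\lambda'\ge\lambda/2$. Perform the sweeps $S(\delta,s_j)$, $j=1,\dots,J$, where now $s_j=\min\{2j\lambda,L+2\lambda\}$.

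Since $\Lambda\ge\ell/2$, we have $\Lambda\le J\lambda\le\Lambda(1+O(\ell^{-1/3}))$. Whether $\ell=L$ or $\ell=2\Lambda$, it follows that

$$s_j\le\min\{2(j-1)\lambda,\ell\}+O(\ell^{2/3}).\tag{3.13}$$

The sweep lengths are thus $m_j=O(\ell^{5/3})$. Hence $\Gamma=\max_jm_je^{10/\sqrt\delta}$ satisfies $2\Gamma\le e^{11\ell^{1/3}}$ if $\ell_0$ is large enough.

Let $z_j$ be the vector $y$ after $j$ sweeps, with $z_0=y_0$. We claim that

$$[z_j]_{2j\lambda}\le\sqrt2\,\Gamma\,[z_{j-1}]_{2(j-1)\lambda}.$$

If $s_j=2j\lambda$, this follows from Lemma 3.4. Otherwise $L$ is finite and $s_j=L+2\lambda<2j\lambda$. Then $P\preceq\kappa I$ gives

$$[y]_L\le\sqrt2\,e^{L/2}\|y\|,\tag{3.14}$$

and Lemma 3.4 yields

$$[z_j]_{2j\lambda}\le e^{j\lambda-s_j/2}[z_j]_{s_j}\le\Gamma e^{(j-1)\lambda-L/2}[z_{j-1}]_L\le\sqrt2\,\Gamma e^{(j-1)\lambda}\|z_{j-1}\|.$$

This proves the claim. Consequently,

$$\|z_J\|\le\sqrt2\,\big(\sqrt2\,\Gamma e^{-\lambda}\big)^J\|u^{(0)}\|\le e^{-J\lambda'}\|u^{(0)}\|\le\varepsilon\|u^{(0)}\|.$$

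It remains to count the steps. By (3.13) and $\delta\lambda=\pi^2/8$,

$$\sum_{j=1}^Jm_j\le\frac1{\delta\lambda}\Big(\int_0^{J\lambda}\min\{2t,\ell\}\,dt+O(\ell^{2/3}J\lambda)\Big)=\frac8{\pi^2}\Big(\ell\Lambda-\frac{\ell^2}4+O(\ell^{2/3}\Lambda)\Big).$$

Since $\Lambda-\ell/4\ge\Lambda/2$, assertion (2) follows.

(3) For the pair (3.10),

$$|\gamma_2|\ge e^{-h(\eta/\alpha)}\ \text{ if }\omega\ge1,\qquad|\gamma_1|\ge e^{-h(\eta/\alpha)}\ \text{ if }\omega\le1.\tag{3.15}$$

Hence (3.9) forces $Nh(e^{-s}/\alpha)\ge\Lambda-s/2$ for $0\le s\le\ell$. If $\ell\ge2$, the choices $s=0$ and $s=\ell-2$ give $N\alpha\ge1$ and $Ne^{2-\ell}/\alpha\ge1$. So $N\ge e^{\ell/2-1}$, which is (3). If $\ell<2$, the same bound follows from $N\ge1$. ∎

For $\kappa=\infty$, part (1) reads $N\ge8\Lambda^2/\pi^2$. Therefore no parameter sequence can replace $\pi/\sqrt8$ in the error bound (3.8) by a larger constant.

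Finally, consider a cycle of $m$ parameter pairs, repeated periodically. Its *semi-convergence factor per step* is the $m$-th root of the spectral radius of the product of the $m$ iteration matrices, restricted to $\operatorname{range}(H)$. Take the supremum of this factor over $\mathcal C(\kappa)$. Let $\vartheta_1(\kappa)$ be the infimum of this supremum over constant parameters, and $\vartheta_*(\kappa)$ its infimum over all cycles.

**Corollary 3.1.** *For $1<\kappa<\infty$,*

$$\vartheta_1(\kappa)=\frac{\sqrt{\kappa+1}}{\sqrt\kappa+1},\qquad\vartheta_*(\kappa)\ge\exp\Big(-\frac{\pi^2}{8\log\kappa}\Big).$$

*As $\kappa\to\infty$,*

$$\vartheta_*(\kappa)=\exp\Big(-\frac{\pi^2}{8\log\kappa}\big(1+O((\log\kappa)^{-1/3})\big)\Big).$$

**Proof.** Take $\omega=1$ and $\alpha=\kappa^{-1/2}$. As in [8], every eigenvalue on $\operatorname{range}(H)$ has the form $(\alpha-i\nu)/(\alpha+\eta)$, where $\eta$ and $\nu$ are Rayleigh quotients of $H$ and $T-W$ at the same vector. Thus $|\nu|\le\eta$ and $\eta\in[1/\kappa,1]$, so the modulus is at most $e^{-h(\sqrt\kappa)}=\sqrt{\kappa+1}/(\sqrt\kappa+1)$.

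For any $\alpha$, one of $1/\alpha$ and $1/(\kappa\alpha)$ lies outside $(\kappa^{-1/2},\kappa^{1/2})$. Hence (3.15), with $\eta=1$ or $\eta=1/\kappa$, gives the reverse inequality for $\vartheta_1$.

Let $L=\log\kappa$. For a cycle of length $m$ and the pairs (3.10), the mean of $-\log\prod_k|\gamma_1\gamma_2|$ over $s\in[0,L]$ is at most $m\pi^2/(4L)$, by (3.11). This proves the lower bound for $\vartheta_*$.

For the upper bound, use the cycle $S(\delta,L+2\lambda)$ with $\delta=L^{-2/3}$ and $\lambda=\pi^2/(8\delta)$. Its length is $m=(L+O(L^{2/3}))/\delta$. By (3.4) and (3.14), one cycle multiplies $\|y\|$ by at most $\exp(-\lambda+O(L^{1/3}))$. Taking the $m$-th root completes the proof. ∎

The expression for $\vartheta_1$ has the same form as the MHSS bound in [2], and it serves here as the baseline.

## 4. Examples

The two examples below are analytical. If $W$ and $T$ commute and $\omega_k=1$, every step contracts every eigencomponent of the error, and the order of the shifts is irrelevant. The first example shows that this fails in general, and that monotonicity cannot be dropped from Theorem 3.1.

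**Example 1.** For $0<\theta<1$, let

$$W=\tfrac15pp^\top,\quad T=\tfrac15qq^\top,\qquad p=(\theta,-2,0)^\top,\quad q=(2\theta,1,0)^\top .$$

Then $P=\operatorname{diag}(\theta^{-2},1)$ and $C=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}$. Take $\omega_k=1$ and repeat the shifts $\theta,\theta,\theta^3$. Each of them is semi-convergent when used alone. As $\theta\to0$,

$$G(\theta)\to G_1=\begin{pmatrix}1&0\\-4i/5&3i/5\end{pmatrix},\qquad G(\theta^3)\to-iC.$$

The eigenvalues $\mu_1,\mu_2$ of $CG_1^2$ satisfy $\mu_1\mu_2=9/25$ and $\mu_1+\mu_2=(30-16i)/25$. If both were in the closed unit disc, then

$$|\mu_1|+|\mu_2|\le1+|\mu_1\mu_2|=\tfrac{34}{25}=|\mu_1+\mu_2|.$$

They would have equal arguments and a positive product, so their sum would be real. This is false. Hence the cycle diverges for all sufficiently small $\theta$.

The second example shows that tuning the parameters to the particular system does not improve the leading term in Theorem 3.3.

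**Example 2.** Let $\varepsilon,\kappa,\Lambda,\ell$ be as in Theorem 3.3, with $\ell\ge2$. Put $J=\lceil\ell^2\rceil$, $\Delta=\ell/J$ and $Z=\operatorname{diag}(e^{-\Delta},\dots,e^{-J\Delta})$. Consider the singular system of order $2J+1$ with

$$W=Z\oplus0_J\oplus0,\quad T=0_J\oplus Z\oplus0,\quad b=0,\quad x^{(0)}=(2J)^{-1/2}(1,\dots,1,0)^\top .$$

Suppose that (3.9) holds for this one problem, with parameters chosen in any way. Inspecting single components gives (3.12) at $s=\Delta,\dots,J\Delta$, with the right side reduced by $\log(2J)$.

Multiply by $\Delta$ and sum. A Riemann sum of a nonnegative unimodal function exceeds its integral by at most $\Delta$ times its maximum. Therefore

$$2N\Big(\frac{\pi^2}8+\Delta h(1)\Big)\ge2\Lambda\ell-\frac{\ell(\ell+\Delta)}2-\ell\log(2J),$$

and so

$$N\ge\frac8{\pi^2}\,\ell\Big(\Lambda-\frac\ell4\Big)\Big(1-O\Big(\frac{\log\ell}\ell\Big)\Big).$$

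## 5. Conclusions

For consistent systems (1.1) with $\|W+T\|\le1$, we have determined to leading order the best worst-case semi-convergence rate of the P-SHSS method over all positive parameter sequences. Geometric sweeps with $\omega=1$ attain it whether or not $W$ and $T$ commute. They replace the dependence on $\sqrt\kappa$ by a dependence on $\log\kappa$, and they give a root-exponential rate when no lower spectral bound is available.

The optimality is within the family (2.1). Other methods, such as PMHSS with a suitable preconditioning matrix [3], have bounds independent of $\kappa$ under their own assumptions. Our analysis counts exact linear solves, and a direct implementation needs a new factorization for each new shift. The lower-order constants have not been optimized, and we make no claim about computing times or rounding errors.
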